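\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nr}[1]{\lVert#1\rVert_{2,\rho}}
\newcommand{\nh}[1]{\lVert#1\rVert_{\mathbb H}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}[section]

\title{Posterior contraction in Gaussian process regression\\ using three elementary comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the posterior contraction theorem of Bhattacharya and Pati for Gaussian process regression with random, possibly unbounded, covariates. The theorem follows from one finite-sample inequality, which needs no condition on the eigenfunctions of the kernel and no concentration inequality beyond Markov's. For the squared-exponential kernel we obtain their rate without the lower bound on the smoothness. We also show that an intermediate inequality in their argument is false as stated, and prove a corrected form.
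\end{abstract}

\section{Introduction}

A Gaussian process (GP) prior makes nonparametric regression a conjugate problem, in which the posterior mean is a kernel ridge estimator \cite{RW}. The frequentist accuracy of the posterior is measured by its \emph{contraction rate}, the radius of a ball around the true function that carries nearly all of the posterior mass \cite{GV}. On compact domains such rates are well understood \cite{VZ07,VZ11}. Bhattacharya and Pati \cite{BP} studied the model
\begin{align}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim\N(0,\sigma^2),\qquad i=1,\dots,n,
\end{align}
with covariates drawn from a density $\rho$ whose support may be unbounded. Their main result is a general contraction theorem in the $L^2_\rho$ norm \cite[Corollary 3.5]{BP}, which they apply to the rescaled squared-exponential kernel \cite[Theorem 4.2]{BP}. The argument combines a Wasserstein approximation, an optimal coupling, the matrix Bernstein inequality and a lower bound on the marginal likelihood. The application also needs sup-norm bounds for Hermite functions and a small-ball estimate.

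Later work has treated related settings. Yang, Bhattacharya and Pati \cite{YBP} analyze the conjugate posterior directly, for uniformly bounded eigenfunctions. Rosa \cite{Rosa} obtains $L^2_\rho$ rates for polynomially decaying eigenvalues and a bounded true function, using the ridge regression bounds of \cite{FS}, an embedding condition and the matrix Bernstein inequality. Nieman, Szab\'o and van Zanten \cite{NSZ} give Hellinger rates for the squared-exponential kernel with sub-Gaussian covariates. The closest work in method concerns the ridge estimator alone. Zhang \cite{Zhang} bounds its risk by a leave-one-out argument; see also \cite[Theorem 2.2]{VZh}. Mourtada and Rosasco \cite{MR} replace matrix concentration by exchangeability and operator convexity, for a true function in the reproducing kernel Hilbert space.

In this article we split the error of a posterior draw into three parts and bound each by one comparison.
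\begin{enumerate}
\item The bias at a new covariate is at most twice the residual left there once that covariate joins the design.
\item The mean posterior variance of a leading Karhunen--Lo\`eve coefficient is at most the Bayes risk of a sample average, and hence at most $2\sigma^2/n$.
\item The random part of the error has a smaller covariance than the prior, so the prior controls its trailing coefficients.
\end{enumerate}
Each device is classical. The first is the leave-one-out formula \cite[Section 5.4.2]{RW}, and the bound it gives is essentially the noiseless case of Zhang's. The second is the optimality of the Bayes rule, tested against the orthogonal series estimator; see \cite{SH,MR} for other bounds on mean posterior variances. The third is a weak form of Anderson's comparison of Gaussian measures \cite{And}. Our contribution is to combine them into a self-contained proof of about one page. It gives \cite[Corollary 3.5, Theorems 3.3 and 4.2]{BP}, each under fewer hypotheses.

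The general rate inequality \cite[Theorem 3.1]{BP}, through which the original proof passes, is false as stated. Our proof does not use it. Section \ref{sec:wass} gives a counterexample and proves a corrected version, which retains the conclusion about contraction rates.

\section{Preliminaries}

We write $\ip{\cdot}{\cdot}$ and $\nr{\cdot}$ for the inner product and norm of $L^2_\rho(\mathcal X)$, and $\norm{\cdot}$ for Euclidean, $\ell_2$ and operator norms. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semi-definite. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided inequalities up to constants. The Wasserstein distance $d_{W,2}$ between two laws is the infimum of $(\E\norm{\xi-\xi'}^2)^{1/2}$ over their couplings $(\xi,\xi')$.

\subsection{The prior and the posterior}

As in \cite{BP}, the variance $\sigma^2$ is known and the prior $\Pi=\mathrm{GP}(0,\sigma^2K)$ is given by its Karhunen--Lo\`eve expansion:
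\begin{align}\label{eq:kl}
f(x)=\sum_{j\ge1}\theta_j\phi_j(x),\qquad K(x,x')=\sum_{j\ge1}\lambda_j\phi_j(x)\phi_j(x').
\end{align}
Here the $\phi_j$ are orthonormal in $L^2_\rho$ and the $\theta_j\sim\N(0,\sigma^2\lambda_j)$ are independent. We assume throughout that
\[
K(x,x)\le1\qquad\text{for all }x\in\mathcal X;
\]
equality is assumed in \cite{BP}. In particular $\sum_j\lambda_j\le1$, and the series defines a jointly measurable process with paths in $L^2_\rho$.

For a design $X=(X_1,\dots,X_n)$ and a function $g$, let $g(X)=(g(X_i))_{i\le n}$. Put
\[
\bK=(K(X_i,X_l))_{i,l\le n},\qquad Q=(\I_n+\bK)^{-1},\qquad \kappa(x)=(K(x,X_i))_{i\le n},
\]
and for $y\in\R^n$ let $Sy$ be the function $x\mapsto\kappa(x)^\T Qy$. By Gaussian conditioning, the posterior $\Pi(\cdot\mid Y,X)$ is the law of $SY+D$, where $D$ is a centered GP with covariance
\begin{align}\label{eq:cov}
\sigma^2\{K(x,x')-\kappa(x)^\T Q\kappa(x')\}.
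\end{align}
This covariance does not involve $Y$.

\section{Posterior contraction under random design}

Let the $X_i$ be independent with density $\rho$, and let $Y=f_0(X)+\varepsilon$, where $f_0\in L^2_\rho$ and $\varepsilon\sim\N(0,\sigma^2\I_n)$ is independent of $X$. Expectation under this law is denoted by $\E_0$. Both $K$ and $f_0$ may depend on $n$.

Fix a truncation level $k_n$ with $\lambda_1,\dots,\lambda_{k_n}>0$. For $g\in L^2_\rho$, write $g^t=\sum_{j\le k_n}\ip{g}{\phi_j}\phi_j$ and $g^\perp=g-g^t$. Set $\theta_{0j}=\ip{f_0}{\phi_j}$, $\theta_0^t=(\theta_{0j})_{j\le k_n}$ and
\[
\nh{\theta_0^t}^2=\sum_{j\le k_n}\frac{\theta_{0j}^2}{\lambda_j},\qquad
\Delta_n=\frac{\sigma^2k_n}{n}+\frac{\nh{\theta_0^t}^2}{n}+\nr{f_0^\perp}^2 .
\]

\begin{theorem}\label{thm:main}
For every $n$, every $f_0\in L^2_\rho$ and all $r,s>0$,
\begin{align}\label{eq:main}
\E_0\Pi(\nr{f-f_0}>r+s\mid Y,X)\le\frac{4\Delta_n}{s^2}+2\,\Pi(\nr{f^\perp}>r).
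\end{align}
Moreover,
\begin{align}\label{eq:risk}
\E_0\int\nr{f-f_0}^2\,\Pi(df\mid Y,X)\le4\Delta_n+\sigma^2\sum_{j>k_n}\lambda_j .
\end{align}
\end{theorem}

The proof is in Section \ref{sec:proofs}. The last term of \eqref{eq:main} is a \emph{prior} probability, so no lower bound on the marginal likelihood is needed to use it. The contraction theorem follows at once.

\begin{corollary}\label{cor:rate}
Suppose that $\epsilon_n>0$, $k_n$ and a constant $M>0$ satisfy
\begin{description}
\item[(C1)] $\max\{k_n,\nh{\theta_0^t}^2\}=o(n\epsilon_n^2)$,
\item[(C2)] $\nr{f_0^\perp}^2=o(\epsilon_n^2)$,
\item[(C3$'$)] $\Pi(\nr{f^\perp}>M\epsilon_n)\to0$.
\end{description}
Then $\E_0\Pi(\nr{f-f_0}>M'\epsilon_n\mid Y,X)\to0$ for every constant $M'>M$.
\end{corollary}

\begin{proof}
By (C1) and (C2), $\Delta_n=o(\epsilon_n^2)$. Take $r=M\epsilon_n$ and $s=(M'-M)\epsilon_n$ in \eqref{eq:main}.
\end{proof}

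\begin{rem}
Corollary 3.5 of \cite{BP} asserts this convergence for a large constant. It assumes (C1), (C2) and
\[
\frac{\Pi(\nr{f^\perp}>M\epsilon_n)}{e^{-n\tilde\epsilon_n^2}\,\Pi(\nr{f-f_0}\le\tilde\epsilon_n)}\to0
\]
for a suitable sequence $\tilde\epsilon_n$. The denominator is at most one, so this implies (C3$'$). It also assumes that $\lambda_j>4/n$ and $\sup_x|\phi_j(x)|\le L_n$ for $j\le k_n$, where $L_n^2k_n\log k_n<n$. We need neither condition.
\end{rem}

The moment bound \eqref{eq:risk} alone would not give Corollary \ref{cor:rate} with a fixed constant, because $\sum_{j>k_n}\lambda_j$ may be of exact order $\epsilon_n^2$.

\subsection{The Wasserstein statements}\label{sec:wass}

This subsection is not needed for Corollary \ref{cor:rate} or for Section \ref{sec:se}. Let $K^t$ be the kernel obtained by setting $\lambda_j=0$ for $j>k_n$; it still satisfies $K^t(x,x)\le1$. Let $\widetilde{\mathcal W}^t(\cdot\mid Y,X)$ be the posterior of $\theta^t=(\theta_j)_{j\le k_n}$ under the truncated prior $\mathrm{GP}(0,\sigma^2K^t)$, and put
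\[
d_n=d_{W,2}\big[\widetilde{\mathcal W}^t(\cdot\mid Y,X),\ \N(\theta_0^t,\sigma^2\I_{k_n}/n)\big].
\]
Theorem 3.3 of \cite{BP} bounds the mean of $d_n^2$, restricted to well-conditioned designs, by a multiple of $\Delta_n$. The restriction can be dropped.

\begin{corollary}\label{cor:wass}
For every $n$ and every $f_0\in L^2_\rho$, we have $\E_0d_n^2\le5\Delta_n$.
\end{corollary}

\begin{proof}
The independent coupling gives $d_n^2\le\int\norm{\theta^t-\theta_0^t}^2\,d\widetilde{\mathcal W}^t+\sigma^2k_n/n$. By \eqref{eq:risk} for the kernel $K^t$, the integral has mean at most $4\Delta_n$.
\end{proof}

For $M>0$ and a measurable set $A_n\subset\mathcal X^n$, define
\begin{align*}
T_{1n}&=\frac{4\,\E_0\{\ind_{A_n}(X)d_n^2\}}{M^2\epsilon_n^2}+\bbP(\chi^2_{k_n}>M^2n\epsilon_n^2/4)+\bbP(X\notin A_n),\\
T_{2n}&=\E_0\Pi(\nr{f^\perp}>M\epsilon_n\mid Y,X).
\end{align*}
Suppose that $\epsilon_n\to0$, $n\epsilon_n^2\to\infty$ and $\nr{f_0^\perp}\lesssim\epsilon_n$. Theorem 3.1 of \cite{BP} claims that then
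\[
\E_0\Pi(\nr{f-f_0}>M\epsilon_n\mid Y,X)\le T_{1n}+T_{2n}.
\]
Its proof identifies $\widetilde{\mathcal W}^t$ with the marginal posterior of $\theta^t$ under the full prior. These laws differ in general, because the vectors $\phi_j(X)$ are not orthogonal. The next result, proved in the Appendix, shows that changing the constants does not repair the claim. Its kernel and true function vary with $n$, as they do in \cite[Theorem 4.2]{BP}.

\begin{proposition}\label{prop:ex}
Let $\epsilon_n=n^{-1/4}$, $k_n=2$, $M=2$ and $A_n=\mathcal X^n$. There are kernels with $K(x,x)=1$ and functions $f_0=\sum_j\theta_{0j}\phi_j$ with $\nr{f_0^\perp}=\epsilon_n$ such that $T_{1n}+T_{2n}\to0$, and yet
\[
\liminf_{n\to\infty}\E_0\Pi(\nr{f-f_0}>C\epsilon_n\mid Y,X)>0\qquad\text{for every }C>0.
\]
\end{proposition}

It remains true that $T_{1n}+T_{2n}\to0$ makes $\epsilon_n$ a contraction rate in the sense of \cite{GV}, where the constant may diverge arbitrarily slowly.

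\begin{theorem}\label{thm:fix}
Suppose that $\nr{f_0^\perp}\le L\epsilon_n$. If $T_{1n}\le7/16$, then for every $s>0$,
\begin{multline}\label{eq:fix}
\E_0\Pi\big(\nr{f-f_0}>(M+L+s)\epsilon_n\mid Y,X\big)\\
\le T_{2n}+\frac1{s^2}\Big(36M^2T_{1n}+144L^2+\frac{4\sigma^2k_n}{n\epsilon_n^2}\Big).
\end{multline}
If $L$ and $M$ are fixed and $T_{1n}+T_{2n}\to0$, then $\E_0\Pi(\nr{f-f_0}>M_n\epsilon_n\mid Y,X)\to0$ for every $M_n\to\infty$.
\end{theorem}

\section{Application to the rescaled squared-exponential kernel}\label{sec:se}

Let $K(x,x')=\exp\{-a^2(x-x')^2\}$ on $\R$, and let $\rho(x)=\sqrt{2b/\pi}\,e^{-2bx^2}$ with $b>0$. The expansion \eqref{eq:kl} holds with rescaled Hermite functions $\phi_j$ and eigenvalues
\begin{align}\label{eq:eig}
\lambda_j=(1-q)q^{j-1},\qquad q=\frac{a^2}{b+a^2+c},\qquad c=\sqrt{b^2+2ba^2};
\end{align}
see \cite[Section 4.3.1]{RW}. The prefactor is usually written $\{2b/(b+a^2+c)\}^{1/2}$, which equals $1-q$ because $(b+c)^2=2b(b+a^2+c)$. We never use the form of the $\phi_j$. Following \cite{BP}, the smoothness of $f_0=\sum_j\theta_{0j}\phi_j$ is measured by $\norm{\theta_0}_\alpha^2=\sum_jj^{2\alpha}\theta_{0j}^2$.

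\begin{theorem}\label{thm:se}
Let $\alpha,b>0$ and $a=n^{1/(2\alpha+1)}$, and let $f_0=\sum_j\theta_{0j}\phi_j$ with $\norm{\theta_0}_\alpha<\infty$. For $n\ge2$,
\begin{align}\label{eq:se}
\E_0\int\nr{f-f_0}^2\,\Pi(df\mid Y,X)\le C\,n^{-2\alpha/(2\alpha+1)}\big(\sigma^2\log n+\norm{\theta_0}_\alpha^2\big),
\end{align}
where $C$ depends only on $\alpha$ and $b$. In particular, for $\epsilon_n=n^{-\alpha/(2\alpha+1)}\log n$ and every $M>0$,
\[
\E_0\Pi(\nr{f-f_0}>M\epsilon_n\mid Y,X)\to0,
\]
uniformly over bounded values of $\norm{\theta_0}_\alpha$.
\end{theorem}

\begin{rem}
The last assertion contains \cite[Theorem 4.2]{BP}, which requires $\alpha>1/\{4(1-2b)\}$ and a large $M$. By \eqref{eq:se}, the factor $\log n$ in $\epsilon_n$ can be replaced by any factor of larger order than $\sqrt{\log n}$.
\end{rem}

\section{Proofs of the main results}\label{sec:proofs}

Below, $\E$ and $\bbP$ refer jointly to the data, the posterior draw and any auxiliary variables.

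\subsection*{Proof of Theorem \ref{thm:main}}

A posterior draw $f=SY+D$ satisfies
\[
f-f_0=B+G,\qquad B=Sf_0(X)-f_0,\qquad G=S\varepsilon+D .
\]
Given $X$, the bias $B$ is fixed, and $S\varepsilon$ and $D$ are independent centered GPs. We bound $B$, $G^t$ and $G^\perp$ in turn.

\medskip\noindent\emph{Step 1: the bias.}
Put $N=n+1$ and draw one more covariate $X_N\sim\rho$, independently. Let $\bK_+$ be the kernel matrix of $X_+=(X_1,\dots,X_N)$, and let $u\in\R^N$ solve
\begin{align}\label{eq:u}
(\I_N+\bK_+)u=f_0(X_+).
\end{align}
The first $n$ equations give $(u_i)_{i\le n}=Q\{f_0(X)-\kappa(X_N)u_N\}$. Substituting this into the last equation yields
\begin{align}\label{eq:loo}
\{1+K(X_N,X_N)-\kappa(X_N)^\T Q\kappa(X_N)\}\,u_N=-B(X_N).
\end{align}
The factor in braces lies in $[1,2]$, since \eqref{eq:cov} is a covariance and $K(x,x)\le1$. The coordinates of $u$ are exchangeable, so
\[
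\E\nr{B}^2=\E B(X_N)^2\le4\,\E u_N^2=\frac4N\,\E\norm{u}^2.
\]
Put $c_j=u^\T\phi_j(X_+)$, so that $u^\T\bK_+u=\sum_j\lambda_jc_j^2$. By \eqref{eq:u} and the Cauchy--Schwarz inequality,
\begin{align*}
\norm u^2+\sum_j\lambda_jc_j^2&=u^\T f_0^\perp(X_+)+\sum_{j\le k_n}c_j\theta_{0j}\\
&\le\Big(\norm u^2+\sum_j\lambda_jc_j^2\Big)^{1/2}\Big(\norm{f_0^\perp(X_+)}^2+\nh{\theta_0^t}^2\Big)^{1/2}.
\end{align*}
Hence $\norm u^2\le\norm{f_0^\perp(X_+)}^2+\nh{\theta_0^t}^2$, and
\begin{align}\label{eq:bias}
\E\nr B^2\le4\nr{f_0^\perp}^2+4\nh{\theta_0^t}^2/n .
\end{align}

\medskip\noindent\emph{Step 2: the leading coefficients.}
Draw $g\sim\Pi$ independently of $(X,\varepsilon)$, and put $Y'=g(X)+\varepsilon$. Then $SY'=\E(g\mid Y',X)$, and given $X$ the residual $g-SY'$ has the law of $D$. A conditional mean minimizes the mean squared error, so
\[
\E\ip D{\phi_j}^2\le\E\Big\{\ip g{\phi_j}-\frac1n\sum_{i=1}^nY_i'\phi_j(X_i)\Big\}^2\le\frac{\E\{(Y_1')^2\phi_j(X_1)^2\}}{n}\le\frac{2\sigma^2}n .
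\]
The second inequality holds because, given $g$, the summands are i.i.d.\ with mean $\ip g{\phi_j}$. The third uses $\E\{(Y_1')^2\mid X_1\}=\sigma^2\{K(X_1,X_1)+1\}\le2\sigma^2$ and $\nr{\phi_j}=1$.

Given $X$, the residual $g-SY'$ is the difference of the independent centered processes $g-Sg(X)$ and $S\varepsilon$. Therefore $\E\ip{S\varepsilon}{\phi_j}^2\le\E\ip D{\phi_j}^2$. Adding the two variances and summing over $j\le k_n$ gives
\begin{align}\label{eq:head}
\E\nr{G^t}^2\le4\sigma^2k_n/n .
\end{align}

\medskip\noindent\emph{Step 3: the trailing coefficients.}
Given $X$, the covariance of $S\varepsilon$ is $\sigma^2\kappa(x)^\T Q^2\kappa(x')$, so that of $G$ is
\[
\sigma^2\{K(x,x')-\kappa(x)^\T(Q-Q^2)\kappa(x')\}.
\]
Since $0\preceq Q\preceq\I_n$, we have $Q-Q^2\succeq0$. Given $X$, draw $\zeta\sim\N(0,\sigma^2(Q-Q^2))$ independently of $G$, and put $Z(x)=\kappa(x)^\T\zeta$. Then $G+Z$ and $G-Z$ both have law $\Pi$, and $G$ is their average. By convexity of the norm and a union bound,
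\begin{align}\label{eq:tail}
\bbP(\nr{G^\perp}>r)\le2\,\Pi(\nr{f^\perp}>r),\qquad \E\nr{G^\perp}^2\le\sigma^2\sum_{j>k_n}\lambda_j .
\end{align}

\medskip
Since $G$ is centered given $X$, \eqref{eq:bias} and \eqref{eq:head} give $\E\nr{B+G^t}^2\le4\Delta_n$. Now $f-f_0=(B+G^t)+G^\perp$, so \eqref{eq:main} follows from Markov's inequality and \eqref{eq:tail}. Likewise $\E\nr{f-f_0}^2=\E\nr B^2+\E\nr{G^t}^2+\E\nr{G^\perp}^2$, which gives \eqref{eq:risk}. \qed

\subsection*{Proof of Theorem \ref{thm:fix}}

We compare the biases under $K$ and $K^t$ through the deterministic function
\[
h=f_0-\sum_j\frac{N\lambda_j}{1+N\lambda_j}\,\theta_{0j}\phi_j .
\]
Keep the notation of Step 1. Let $\Psi:\ell_2\to\R^N$ have rows $(\sqrt{\lambda_j}\,\phi_j(X_i))_{j\ge1}$. These rows have norm at most one, and $\Psi\Psi^\T=\bK_+$. Put $H=h(X_+)$ and $\xi=\Psi^\T H-\E\Psi^\T H$. Since $\xi$ is a centered sum of $N$ i.i.d.\ vectors, $\E\norm\xi^2\le N\nr h^2$.

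The $j$th coordinate of $\E\Psi^\T H$ is $N\sqrt{\lambda_j}\,\theta_{0j}/(1+N\lambda_j)$, so
\[
f_0(X_+)=H+\Psi\,\E\Psi^\T H=(\I_N+\bK_+)H-\Psi\xi .
\]
Thus $u-H=-(\I_N+\bK_+)^{-1}\Psi\xi$. The operator acting on $\xi$ has norm at most $\sup_{z\ge0}\sqrt z/(1+z)=1/2$. By exchangeability,
\[
\E\{u_N-h(X_N)\}^2\le\nr h^2/4 .
\]
By \eqref{eq:loo}, $|u_N|\le|B(X_N)|\le2|u_N|$. Also $X_N$ is independent of $X$, and $\bbP(X\in A_n)\ge9/16$. Minkowski's inequality therefore gives
\begin{align}\label{eq:two}
\E\nr B^2\le9\nr h^2,\qquad
\E\{\ind_{A_n}(X)\nr B^2\}\ge\Big(\frac34-\frac12\Big)^2\nr h^2 .
\end{align}

Let $\tilde B$ and $\tilde h$ be the corresponding functions for $K^t$. Comparing coefficients shows that $\nr h\le\nr{\tilde h}$. Let $\tilde\theta$ be the mean of $\widetilde{\mathcal W}^t$. Jensen's inequality gives $d_n\ge\norm{\tilde\theta-\theta_0^t}$, and then
\[
\nr{\tilde B}^2=\norm{\E(\tilde\theta\mid X)-\theta_0^t}^2+\nr{f_0^\perp}^2\le\E(d_n^2\mid X)+L^2\epsilon_n^2 .
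\]
Using the upper bound in \eqref{eq:two} for $K$ and the lower bound for $K^t$, we get
\[
\E\nr B^2\le144\,\E\{\ind_{A_n}(X)\nr{\tilde B}^2\}\le(36M^2T_{1n}+144L^2)\epsilon_n^2 .
\]
Since $\nr{f-f_0}\le\nr{B^t+G^t}+\nr{f^\perp}+L\epsilon_n$, Markov's inequality and \eqref{eq:head} give \eqref{eq:fix}.

Finally, $\inf_k\bbP(\chi_k^2>k)>0$ by the central limit theorem. Hence $T_{1n}\to0$ forces $k_n\le M^2n\epsilon_n^2/4$ for large $n$. The last assertion follows from \eqref{eq:fix} with $s=M_n-M-L$. \qed

\subsection*{Proof of Theorem \ref{thm:se}}

Implied constants depend only on $\alpha$ and $b$. Since $a\ge1$, \eqref{eq:eig} gives $1-q\asymp\log(1/q)\asymp1/a$. Let $k_n$ be the least integer with $q^{k_n}\le a^{-2\alpha}$. Then $k_n\asymp a\log n$, and
\[
\sum_{j>k_n}\lambda_j=q^{k_n}\le a^{-2\alpha},\qquad
\nr{f_0^\perp}^2\le k_n^{-2\alpha}\norm{\theta_0}_\alpha^2\lesssim a^{-2\alpha}\norm{\theta_0}_\alpha^2 .
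\]
The sequence $j^{-2\alpha}/\lambda_j$ is log-convex, so its maximum over $1\le j\le k_n$ is attained at an endpoint. As $q^{k_n-1}>a^{-2\alpha}$,
\[
\nh{\theta_0^t}^2\le\norm{\theta_0}_\alpha^2\,\frac{\max\{1,(a/k_n)^{2\alpha}\}}{1-q}\lesssim a\norm{\theta_0}_\alpha^2 .
\]
Insert these bounds in \eqref{eq:risk} and use $a/n=a^{-2\alpha}=n^{-2\alpha/(2\alpha+1)}$. This proves \eqref{eq:se}, and Markov's inequality gives the last assertion. \qed

\section*{Appendix}
\appendix

\section{Proof of Proposition \ref{prop:ex}}

Take $\sigma=1$, $\rho$ uniform on $[0,1]$ and $n\ge7$. Let $K(x,x')=v(x)^\T v(x')$, where $v(x)\in\R^3$ is the unit vector
\[
v(x)=\begin{cases}
(0,0,1),&x\in J_1=[0,1/n),\\
(0,\cos2\pi nx,\sin2\pi nx),&x\in J_2=[1/n,2/n),\\
(0,1,0),&x\in J_3=[2/n,4/n),\\
(1,0,0),&x\in[4/n,1].
\end{cases}
\]
The coordinates $v_j$ are orthogonal in $L^2_\rho$, with squared norms $\lambda_1=1-4/n$, $\lambda_2=5/(2n)$ and $\lambda_3=3/(2n)$. Put $\phi_j=v_j/\sqrt{\lambda_j}$ for $j\le3$, and complete these to an orthonormal basis, with $\lambda_j=0$ for $j>3$. Let $f_0=n^{1/4}\ind_{J_1}$. Since $\phi_1$ and $\phi_2$ vanish on $J_1$, we have $f_0^t=0$ and $\nr{f_0^\perp}=\epsilon_n$.

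The truncated posterior ignores the observations in $J_1$, so $d_n$ is the same as if $f_0$ were zero. Corollary \ref{cor:wass} then gives $\E_0d_n^2\le10/n$, and $T_{1n}\to0$.

Under the full prior, $f=w^\T v$ with $w\sim\N(0,\I_3)$. Let $\Gamma=\{\I_3+\sum_iv(X_i)v(X_i)^\T\}^{-1}$, let $e_3=(0,0,1)^\T$, and let $\ell$ be the number of covariates in $J_1$. A posterior draw has the form
\[
w=n^{1/4}\ell\,\Gamma e_3+z,
\]
where, given $X$, the vector $z$ is centered with covariance $2\Gamma-\Gamma^2\preceq\I_3$. From $\Gamma^{-1}\succeq\I_3+\ell e_3e_3^\T$ we get $0\le\ell\,\Gamma_{33}\le1$. Hence
\[
\nr{f^\perp}=\sqrt{\lambda_3}\,|w_3|\le\sqrt{3/2}\,(1+n^{-1/4}|z_3|)\,\epsilon_n,
\]
and $T_{2n}\to0$ because $\sqrt{3/2}<M$. On the other hand,
\begin{align}\label{eq:low}
\nr{f-f_0}\ge\sqrt{\lambda_2}\,|w_2|\ge(\ell\,|\Gamma_{23}|-n^{-1/4}|z_2|)\,\epsilon_n .
\end{align}

Suppose that $J_1$ and $J_2$ contain $m$ covariates each, that $J_3$ contains none, and that those in $J_2$ all have the angle $2\pi(nx-1)=\omega\in(0,\pi/2)$. Inverting the lower $2\times2$ block of $\Gamma^{-1}$ gives
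\[
\ell\,|\Gamma_{23}|=\frac{m^2\cos\omega\sin\omega}{1+2m+m^2\cos^2\omega},
\]
which tends to $\tan\omega$ as $m\to\infty$. Given $C$, fix $\omega$ and $m$ so that this quantity exceeds $C+1$. By continuity, it still does when the $m$ angles range over an interval around $\omega$ of some length $2\pi\delta>0$ that does not depend on $n$. The probability of such a design tends to $e^{-4}\delta^m/(m!)^2>0$. Since $n^{-1/4}z_2\to0$ in probability, \eqref{eq:low} completes the proof. \qed

\end{document}
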